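# Probability Weighting Guarantees Pure Equilibria on All Attack Graphs Exactly When It Is Subproportional

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider defenders who invest in the edges of an attack graph and perceive each edge's attack probability through a weighting function $w$. When these probabilities are log-convex in the investments, a pure Nash equilibrium is known to exist under Prelec weighting. We determine how far this guarantee extends. For continuous, strictly increasing $w$, it holds if and only if $w$ is *subproportional* in the sense of Kahneman and Tversky. Every other such $w$ admits a game without a pure equilibrium in which two defenders both use $w$, each has one asset, and all edges are identical. This includes the Tversky–Kahneman weighting function.

When edges may have different baseline probabilities, every non-subproportional $w$ has two further consequences. It is NP-hard to approximate a single defender's optimal perceived cost within a factor $\exp(|\mathcal E|^{1/3})$, where $|\mathcal E|$ is the number of edges. Also, for large total budget $B$, there are games between one defender using $w$ and one unbiased defender in which, at every profile, one of them can lower her perceived cost by a factor $e^{\Omega(B)}$. The order of this exponent is optimal.

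## 1 Introduction

Attacks on networked systems usually proceed in steps, and responsibility for blocking those steps is divided among several people. Attack graphs describe the possible sequences of steps. Hota et al. [1] used them to formulate a game among defenders with limited budgets.

People, however, do not weigh probabilities linearly [2]. Abdallah, Naghizadeh, Hota, Cason, Bagchi and Sundaram [3] therefore introduced *Behavioral Security Games*, in which each defender applies Prelec's weighting function [4] to every edge. They proved that a defender's problem is convex, that a biased defender has a unique optimal investment, and that a pure Nash equilibrium (PNE) exists. Later work added experiments and learning algorithms while keeping the Prelec form [5].

Prelec's function is one of several standard fits to the same inverse-S pattern. Those of Tversky and Kahneman [6] and of Goldstein and Einhorn [7] are also widely used. In this paper, we ask which weighting functions support the conclusions of [3]. The answer is subproportionality, the condition that Kahneman and Tversky [2] introduced to explain the common-ratio effect. Its sufficiency follows from the arguments of [3]. Our contribution is the converse, for every continuous, strictly increasing weighting function and with no smoothness assumption.

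The closest negative results that we know concern shortest-path interdiction. Sreekumaran et al. [8] proved that a PNE exists under continuous linear interdiction. They also gave a game without one, using discrete actions, different sources and player-specific costs. Discrete interdiction by a single agent is hard to approximate [9]. Our setting has divisible investments, one source and common costs, and the nonlinearity is prescribed and may be arbitrarily mild. The idea of characterizing all functions that guarantee a PNE comes from the work of Harks and Klimm [10] on weighted congestion games.

Sections 2 and 3 present the model and the condition. For every weighting function $w$ that is not subproportional, we then prove the following.

- A single defender's optimal perceived cost is NP-hard to approximate within $\exp(|\mathcal E|^{1/3})$ when baseline probabilities may differ across edges (Section 4).
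- Some game with identical edges and two single-asset defenders, both using $w$, has no PNE (Section 5.1). This is our main result.
- With differing baselines and large total budget $B$, a defender using $w$ and an unbiased defender can be a factor $e^{\Omega(B)}$ from equilibrium at every profile, even though they protect the same asset (Section 5.2).

Section 6 gives a five-edge game without a PNE at the parameter that Tversky and Kahneman estimated for losses.

## 2 The Security Game Framework

### 2.1 Attack Graph and Defenders

We use the model of [3] with general weighting functions. An attack graph is a simple directed graph $(V,\mathcal E)$ with a source $s$. Defender $D_k$ chooses nonnegative investments on the edges, of sum at most her budget $B_k$. We write $x_e$ for the total investment on edge $e$, and $B=\sum_kB_k$.

An attack along $e$ succeeds with probability $p_e(x_e)\in(0,1]$. Throughout, $p_e$ is continuous, strictly decreasing and log-convex. A game is *exponential* if
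$$p_e(x)=e^{-(a_e+x)}$$
for some *baselines* $a_e\ge0$. It is *uniform* if all baselines are zero.

A *weighting function* is a continuous, strictly increasing bijection of $[0,1]$. Defender $D_k$ has a weighting function $w_k$ and a nonempty set $V_k\subseteq V\setminus\{s\}$ of reachable assets, with losses $L_v>0$. She minimizes her perceived cost
$$C_k(\mathbf x)=\sum_{v\in V_k}L_v\max_{P\in\mathcal P_v}\prod_{e\in P}w_k(p_e(x_e)),$$
where $\mathcal P_v$ is the set of paths from $s$ to $v$. She is *unbiased* if $w_k(p)=p$.

### 2.2 Perceived Lengths and Regret

For a weighting function $w$, define
$$\varphi(y)=-\log w(e^{-y}).$$
This is a continuous increasing bijection of $[0,\infty)$. The *length* of $e$ for $D_k$ is $\varphi_k(-\log p_e(x_e))$, which equals $\varphi_k(a_e+x_e)$ in an exponential game.

In all our constructions, each defender has one asset with unit loss. Then $C_k=e^{-U_k}$, where $U_k$ is her distance from $s$ to that asset. Her *regret* $r_k(\mathbf x)$ is the largest increase in $U_k$ that she can obtain by deviating. Thus she can lower her cost by the factor $e^{r_k}$, and a PNE is a profile at which all regrets vanish.

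### 2.3 Schematic Graphs

A *schematic* game is an exponential game on an acyclic graph with two extra features. Parallel edges are allowed, and some edges may be *rigid*, meaning that they accept no investment. The other edges are *ordinary*. A *bundle* is a set of parallel ordinary edges.

Both features can be removed. First, replace each ordinary edge by itself followed by a rigid edge of baseline $0$. Then replace each rigid edge of baseline $a$ by $M$ internally disjoint paths, each consisting of two ordinary edges with baselines $a$ and $0$. We call the result the *$M$-realization*. It is simple and acyclic, and it is uniform if all the original baselines are zero.

**Lemma 1.** *Consider a schematic game whose paths have at most $\Lambda$ edges. Let*
$$\omega(u)=\max_{k,a}\,[\varphi_k(a+u)-\varphi_k(a)+\varphi_k(u)],$$
*where $a$ ranges over $0$ and the rigid baselines. Let $\mathbf x$ be a profile of the $M$-realization, and let $\mathbf x^\circ$ be its restriction to the original ordinary edges. Marking schematic quantities by $\circ$, we have*
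$$0\le U_k(\mathbf x)-U_k^\circ(\mathbf x^\circ)\le\Lambda\omega(B/M),\qquad r_k(\mathbf x)\ge r_k^\circ(\mathbf x^\circ)-\Lambda\omega(B/M).$$
*If the schematic game has no PNE, then neither does its $M$-realization for large $M$.*

*Proof.* One of the $M$ paths replacing a rigid edge receives at most $B/M$. The distance across the replacement therefore lies between $\varphi_k(a)$ and $\varphi_k(a)+\omega(B/M)$. This gives the first bound. The second follows because every schematic deviation remains available.

If the schematic game has no PNE, then $\max_kr_k^\circ$ is continuous and positive on a compact set, so it has a positive minimum. Finally, $\omega(B/M)\to0$ as $M\to\infty$. ∎

## 3 Subproportional Probability Weighting

**Definition 1** ([2]). A weighting function $w$ is *subproportional* if
$$\frac{w(pp')}{w(p)}\le\frac{w(pp'p'')}{w(pp'')}\qquad\text{for all }p,p',p''\in(0,1].$$
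It is *strictly subproportional* if the inequality is strict whenever $p',p''<1$.

After taking logarithms, the condition says that each increment $\varphi(y+t)-\varphi(y)$ is nonincreasing in $y$. Hence **$w$ is (strictly) subproportional exactly when $\varphi$ is (strictly) concave**, an observation that goes back to [2]. Prelec weighting has $\varphi(y)=y^\alpha$, and [3] treats $0<\alpha\le1$.

The next lemma extracts two useful intervals from any failure of concavity.

**Lemma 2.** *Suppose that $w$ is not subproportional. Then there are $a\ge0$ and $\ell,\sigma>0$ such that*
$$F(x)=\varphi(a+x)-\varphi(a)-\sigma x$$
*vanishes at $0$ and $\ell$ and is negative on $(0,\ell)$. Moreover, there are pairs $a'\ge0$, $\ell'>0$, with $\ell'$ arbitrarily small, such that $\varphi(a'+x)-\varphi(a')\le\sigma x$ on $[0,\ell']$, with equality at $\ell'$.*

*Proof.* Some chord of $\varphi$ lies strictly above the graph at some point. Let $\sigma$ be its slope, and let $(a,a+\ell)$ be a component of the set on which it lies strictly above.

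For the second claim, take a connected component of the set of minimizers of $F$ on $[0,\ell]$. If it has positive length, use a short subinterval, translated by $a$. Otherwise it is a point $z$, and $F$ exceeds $F(z)$ at points arbitrarily close to $z$ on both sides. The component of $\{F<F(z)+\eta\}$ containing $z$ then shrinks to $z$ as $\eta\downarrow0$. Since $F=F(z)+\eta$ at both of its ends, its translate by $a$ has the required property. ∎

## 4 Optimal Investment Decisions by a Single Defender

### 4.1 Convexity and Uniqueness

We first record how far the arguments of [3] reach.

**Proposition 1.** *If $w_k$ is subproportional, then $C_k$ is convex. A single defender using $w$ has a unique optimal investment in every instance if and only if $w$ is strictly subproportional.*

*Proof.* The cost is a convex, nonincreasing function of the vector of edge lengths, and it decreases strictly when all lengths increase. If $\varphi$ is concave, each length $\varphi(-\log p_e(x_e))$ is concave in $x_e$. This proves convexity.

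If $\varphi$ is strictly concave, so is each length. Suppose that two optima differ on an edge $e$. At their midpoint, every length is at least the average of its two values, and strictly more on $e$. Withdraw a small amount from $e$ and spread it over all edges. Every length now exceeds its average, so the cost is below the optimum, a contradiction.

If $\varphi$ is not strictly concave, there are $u\ne v$ with $\varphi(u)+\varphi(v)\ge2\varphi(\frac{u+v}2)$. Take a uniform path of two edges with the asset at its end and budget $u+v$. By symmetry, a unique optimum would be the equal split, but $(u,v)$ is at least as good. ∎

### 4.2 Hardness Without Subproportionality

We next show that any failure of subproportionality makes the defender's problem intractable. We use the following result of Feige et al. [11], which builds on Petrank [12]: *for some constant $\rho\in(0,1)$, it is NP-hard to distinguish 3-colorable graphs of maximum degree five from graphs of maximum degree five in which every 3-coloring leaves at least a fraction $\rho$ of the edges monochromatic.*

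**Proposition 2.** *Fix a weighting function $w$ that is not subproportional. It is NP-hard to approximate the minimum perceived cost of a single defender using $w$ within a factor $\exp(|\mathcal E|^{1/3})$. This holds for acyclic exponential instances with one asset, a rational budget, and probabilities $p_e(0)$ from a finite set of rationals that depends only on $w$.*

*Proof.* **Components.** Take $a,\ell,\sigma$ from Lemma 2 and put $\lambda=\sigma\ell/3$. The *base length* of a component is its length without investment, and its *gain* is the increase over that length.

A *capped edge* $(a,\ell)$ is an ordinary edge of baseline $a$ in parallel with a rigid edge of baseline $a+\ell$. Its length is $\varphi(a+\min\{x,\ell\})$. With the parameters just chosen, we call it a *switch*. The gain of a switch lies in $[0,3\lambda]$ and is at most $\sigma x$, with equality only for $x\in\{0,\ell\}$. By compactness, there is $\beta\in(0,\lambda/40]$ such that
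$$\sigma x-\text{gain}\le2\beta\quad\Longrightarrow\quad\text{gain}\le0.1\lambda\ \text{ or }\ \text{gain}\ge2.9\lambda.\tag{1}$$

Set $\eta=\rho\beta/2$, $\xi=\eta/(4\lambda)$ and $\varepsilon=\eta\xi/56$. Take $(a',\ell')$ from Lemma 2 with $\sigma\ell'\le\varepsilon$. A *ramp of height $h$* consists of $\lceil h/(\sigma\ell')\rceil$ capped edges $(a',\ell')$ in series. Its gain is at most $h+\varepsilon$ and at most $\sigma$ times its investment. For $0\le v\le h$, an investment of $v/\sigma$ can achieve gain at least $v-\varepsilon$.

**Construction.** Let $H$ have maximum degree five, $m$ edges and no isolated vertices. Compute a proper coloring $\chi$ with colors $1,\dots,6$ greedily. For a large constant $K$, put $o_i=\chi(i)K$ and $T=7K$.

A *block* has nodes $s$, $t$, and $v_i$ for each vertex $i$ of $H$. It has rigid edges $s\to v_i$, $v_i\to t$ and $s\to t$, of lengths $o_i+2\lambda$, $T-o_i$ and $T$, respectively. For each edge $ij$ of $H$ with $\chi(i)<\chi(j)$, add a *route* made of three new legs:

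| Leg | Components in series | Base length |
|---|---|---|
| $s\to v_i$ | ramp of height $2\lambda$ | $o_i$ |
| $v_i\to v_j$ | ramp of height $\lambda$, switch | $o_j-o_i-2\lambda$ |
| $v_j\to t$ | ramp of height $2\lambda$ | $T-o_j-2\lambda$ |

Since $K$ is large, these base lengths can be arranged by appending a rigid edge to each leg. Every route has base length $T-4\lambda$. Let $B_0=4\lambda m/\sigma$.

**Colorable graphs.** Let $c_i\in\{0,1,2\}$ be a proper coloring. Assign potentials $0$, $o_i+\lambda c_i$ and $T$ to $s$, $v_i$ and $t$. To match their potential differences, the legs of route $ij$ need gains
$$\lambda c_i,\qquad\lambda(c_j-c_i+2),\qquad\lambda(2-c_j).$$
These sum to $4\lambda$, and the middle one lies in $\{0,\lambda,3\lambda,4\lambda\}$. So budget $B_0$ achieves all of them within $\varepsilon$. The rigid edges outside the routes are at least as long as their potential differences. A path uses at most seven legs, so the distance across the block is at least $T-7\varepsilon$.

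**Graphs far from colorable.** Suppose that some investment makes the distance across the block at least $T-\eta$. The rigid edges give
$$u_i:=\operatorname{dist}(s,v_i)-o_i\in[-\eta,2\lambda].$$
Every route has gain at least $4\lambda-\eta$, and so receives at least $(4\lambda-\eta)/\sigma$. Call a route *cheap* if it receives at most $(4\lambda+\beta)/\sigma$.

The leg lengths $l_1,l_2,l_3$ of a cheap route sum to at most $T+\beta$. Since $\operatorname{dist}(s,v_i)\le l_1$ and $\operatorname{dist}(s,v_j)\ge T-\eta-l_3$,
$$l_2-2\beta\le\operatorname{dist}(s,v_j)-\operatorname{dist}(s,v_i)\le l_2.$$
The switch of a cheap route also satisfies the premise of (1). If its gain is at most $0.1\lambda$, then $u_j-u_i\le-0.9\lambda+\varepsilon$. Otherwise $u_j-u_i\ge0.9\lambda-2\beta$. In both cases $|u_i-u_j|\ge0.8\lambda$.

Divide $[-\eta,2\lambda]$ into three equal intervals, and color $i$ by the interval containing $u_i$. The edges of cheap routes are properly colored, so at least $\rho m$ routes are not cheap. The block therefore receives at least
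$$m(4\lambda-\eta+\rho\beta)/\sigma=(1+\xi)B_0.$$

**Amplification.** Put $n=m^3$ blocks in series, with the asset at the end. Choose $B\in[nB_0,(1+\xi/2)nB_0]$ so that $B/(nm)$ is a fixed rational. In the colorable case, the optimal distance is at least $nT-n\eta\xi/8$. In the other case, at least $n\xi/4$ blocks have distance below $T-\eta$, and no block exceeds $T$. The optimal distance is then at most $nT-n\eta\xi/4$.

The baselines come from a finite set independent of $H$, and paths have $O(n)$ edges. All ordinary edges are capped, so only the values of $\varphi$ on a fixed compact interval matter. We can therefore round the probabilities $p_e(0)$ to fixed rationals while keeping a gap of $\Omega(n)$. By Lemma 1, a gap of $\Omega(n)$ also survives in an $M$-realization with $M=O(nm)$.

This realization has $O(n^2m^2)=O(m^8)$ edges. The optimal costs in the two cases differ by a factor $\exp(\Omega(m^3))$, which exceeds $\exp(2|\mathcal E|^{1/3})$ for large $m$. ∎

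## 5 Analysis of Multi-Defender Games

### 5.1 Existence of a PNE

Nonconvex costs do not by themselves rule out a PNE. For example, defenders with the same asset and the same weighting function always have one, namely a joint minimizer of their common cost (compare [8]). We will build a shared bundle on which $D_1$ invests heavily only if $D_2$ contributes, while $D_2$ withdraws once $D_1$ invests heavily.

The greatest length that an investment $y$ can give to a uniform path of $N$ edges is
$$S_N(y)=\max\Big\{\sum_{i=1}^N\varphi(y_i):\ y_i\ge0,\ \sum_iy_i=y\Big\}.$$
This function is continuous and strictly increasing.

**Lemma 3.** *Suppose that there are an integer $N\ge1$ and numbers $\theta>0$ and $0<q<W$ such that $J(b)=S_N(\theta b)$ satisfies the following.*

*(A) Every maximizer of $\varphi(x)+J(W-x)$ on $[0,W]$ is smaller than $q$.*

*(B) For every $b\in[W-q,W]$ we have $\Gamma(q,b)>0$, where*
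$$\Gamma(x,b)=\max_{0\le t\le b}[\varphi(x+t)+J(b-t)]-\varphi(x)-J(b).$$

*Then some uniform acyclic game with two single-asset defenders, both using $w$, has no PNE.*

*Proof.* By continuity and compactness, both conditions survive small changes of $\theta$. We may thus assume that $\theta=c/d$ for positive integers $c,d$. For the same reason, there is a positive integer $h$ such that
$$\Gamma(x,b)>0\quad\text{for all }x\in\Big[\frac{hq}{c+h},q\Big],\ b\in[W-q,W].\tag{2}$$

Consider the schematic graph with zero baselines that consists of:

- a bundle $X$ of $c$ edges from $s$ to $v$;
- a series $Y$ of $N$ bundles, each with $d$ edges, from $v$ to $t_1$;
- a rigid edge from $v$ to $t_2$;
- a bundle $Z$ of $h$ edges from $s$ to $t_2$.

Defender $D_k$ protects $t_k$, and the budgets are $B_1=cW$ and $B_2=hq$. Let $x$ and $z$ be the smallest total investments on an edge of $X$ and of $Z$, and let $\mu=\min\{x,z\}$. Then
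$$U_1=\varphi(x)+\operatorname{length}(Y),\qquad U_2=\varphi(\mu).$$
The greatest length that an investment $cb$ can give to $Y$ is $J(b)$.

Suppose that a PNE exists. A defender gains strictly by spreading any spare amount over all ordinary edges. Hence each spends her whole budget, and neither can withdraw a positive amount without lowering her distance. It follows that $D_1$ invests only in $Y$ and in edges of $X$ whose total is exactly $x$. Likewise, $D_2$ invests only in edges of $X\cup Z$ whose total is exactly $\mu$.

If $D_2$ invests nothing in $X$, then $hq\le h\mu$, so $x\ge q$. Since $D_1$ pays for $X$ alone, $x\le W$ and $U_1\le\varphi(x)+J(W-x)$. By (A), she has a better response.

If $D_2$ invests in $X$, then $\mu=x$ and $hq\le(c+h)x$. She pays for $Z$ alone, so $x\le z\le q$. Defender $D_1$ spends at most $cq$ on $X$, and therefore spends $cb$ on $Y$ for some $b\in[W-q,W]$. She can keep her investments in $X$, add $t$ to each of its edges, and spend $c(b-t)$ optimally on $Y$. Her regret is thus at least $\Gamma(x,b)$, which is positive by (2).

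So the schematic game has no PNE, and Lemma 1 completes the proof. ∎

The function $J$ inherits the irregularities of $\varphi$. The next lemma shows that, when the best return on an edge is approached at small investments, $J$ can be made close to a concave function with a nearly linear final segment.

**Lemma 4.** *Suppose that*
$$\sup_{y>0}\frac{\varphi(y)}y=\limsup_{y\downarrow0}\frac{\varphi(y)}y=:S\in(0,\infty].\tag{3}$$
*Let $\sigma,\varepsilon,A>0$ and $W=A(1+\sigma/\varepsilon)$. For every $K\ge1$ and $\delta>0$, there is a continuous concave function $\Psi$ on $[0,W]$ such that:*

*(i) its difference quotients are at least $\sigma$ on $[0,W]$ and at most $\sigma+\varepsilon$ on $[W-A,W]$;*

*(ii) for every $\kappa\in[1,K]$, there are $N\ge1$ and $\theta>0$ with $|S_N(\theta b)-\kappa\Psi(b)|\le\delta$ on $[0,W]$.*

*Proof.* If $S<\infty$, take $\Psi(b)=\sigma b$ and $\theta=\kappa\sigma/S$. For $N\ge\theta W/y$,
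$$\lfloor\theta b/y\rfloor\varphi(y)\le S_N(\theta b)\le S\theta b=\kappa\sigma b.$$
Choosing $y$ small with $\varphi(y)/y$ close to $S$ gives (ii).

Now let $S=\infty$, and let $g$ be the least concave majorant of $\varphi$ on $[0,1]$. It is continuous and nondecreasing, agrees with $\varphi$ at $0$ and $1$, and is affine on each component of $\{g>\varphi\}$. Write $g'$ for its left derivative. As $y\downarrow0$,
$$g'(y)\to\infty,\qquad yg'(y)\le g(y)\to0.$$

Let $r=\sigma/(\sigma+\varepsilon)=1-A/W$. There are arbitrarily small $y$ with $rg'(ry)\le g'(y)$. Otherwise the positive quantity $yg'(y)$ would increase along a geometric sequence tending to zero. For such a $y$, define
$$\nu=\frac{\sigma W}{yg'(y)},\qquad\Psi(b)=\nu\,g(yb/W).$$
The left derivative of $\Psi$ is $\sigma g'(yb/W)/g'(y)$, which proves (i).

Given $\kappa$, set $N=\lfloor\kappa\nu\rfloor$ and $\theta=Ny/W$. If $y$ is small enough, then $N\ge1$ and $Ny\le K\sigma W/g'(y)\le1$ for all $\kappa\in[1,K]$. Put $u=yb/W$, so that $\theta b=Nu\le1$. Concavity gives $S_N(Nu)\le Ng(u)$, with equality if $g(u)=\varphi(u)$.

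Otherwise $u$ lies in a component $(u^-,u^+)$ of $\{g>\varphi\}$. The slope of $g$ there is at least $g'(y)$, so $u^+\le y+\varphi(1)/g'(y)$. Write $u=(1-\tau)u^-+\tau u^+$. Investing $u^+$ on $\lfloor\tau N\rfloor$ edges and $u^-$ on the others shows that $S_N(Nu)\ge Ng(u)-\varphi(u^+)$. In all cases,
$$|S_N(\theta b)-\kappa\Psi(b)|\le g(y)+\varphi\big(y+\varphi(1)/g'(y)\big).$$
The right side is at most $\delta$ for small $y$. ∎

We can now prove the main result.

**Proposition 3.** *For a weighting function $w$, the following are equivalent.*

1. *The function $w$ is subproportional.*
2. *Every game of Section 2.1 in which all defenders use $w$ has a PNE.*
3. *Every uniform acyclic game with two single-asset defenders, both using $w$, has a PNE.*

*A PNE also exists when the defenders use different subproportional functions.*

*Proof.* Under subproportional weighting, the costs are continuous and, by Proposition 1, convex. The strategy sets are nonempty, compact and convex. Every game with these properties has a PNE by Rosen's theorem [13], as used in [3]. This proves the last assertion and $1\Rightarrow2$. The implication $2\Rightarrow3$ is immediate.

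It remains to verify the hypotheses of Lemma 3 when $\varphi$ is not concave.

**Case 1: there is $\ell>0$ with $\varphi(y)/y<\varphi(\ell)/\ell$ for all $y\in(0,\ell)$.**

Put $F(y)=\varphi(y)-y\varphi(\ell)/\ell$, and let $q\in(0,\ell)$ minimize $F$ on $[0,\ell]$. Take $N=1$, so that $J(b)=\varphi(\theta b)$.

We claim that, for some $\delta>0$, condition (A) holds for all $W\in(\ell-\delta,\ell)$ and $\theta\in(1,1+\delta)$. The problem in (A) is to maximize $\varphi(x)+\varphi(y)$ subject to $x+y/\theta=W$. A maximizer has $x\le y$, since otherwise exchanging $x$ and $y$ would preserve the value and free some budget. If the claim failed, letting $(W,\theta)\to(\ell,1)$ along a subsequence would give
$$q\le x\le y,\qquad x+y=\ell,\qquad\varphi(x)+\varphi(y)\ge\varphi(\ell).$$
This is impossible because $F(x)$ and $F(y)$ are negative.

Fix such a $W>q$. For $b\in[W-q,W]$, let $t=\min\{b,\ell-q\}$. Both $q+t$ and $b-t$ lie in $[0,\ell]$, and one of them is an endpoint. Since $0<b<\ell$,
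$$F(q+t)+F(b-t)\ge F(q)>F(q)+F(b).$$
This is (B) at $\theta=1$. It persists for $\theta$ slightly above $1$, where (A) also holds.

**Case 2: there is no such $\ell$.**

Then (3) holds. Otherwise, on some interval $(0,y_0]$, the ratio $\varphi(y)/y$ would have a maximum above its upper limit at zero. Its smallest maximizer would put us in Case 1.

Take $a,\ell,\sigma,F$ from Lemma 2, and set
$$q=a+\frac\ell2,\quad\Delta=-F(\ell/2),\quad A=a+\ell,\quad\varepsilon=\frac\Delta\ell,\quad W=A\Big(1+\frac\sigma\varepsilon\Big).$$
By continuity of $\varphi$, there is $K\ge1$ such that
$$\varphi(x)-\varphi(q)-K\sigma(x-q)\le\Delta/2\quad\text{for }x\in[q,W].\tag{4}$$
Take $\Psi$ from Lemma 4 with $\delta=\Delta/5$, and define
$$\Phi_\kappa(x)=\varphi(x)-\varphi(q)+\kappa[\Psi(W-x)-\Psi(W-q)],\qquad R(\kappa)=\max_{q\le x\le W}\Phi_\kappa(x).$$
Property (i) and (4) give, for all $\kappa\ge1$,
$$\Phi_\kappa(a)\ge\Delta,\qquad R(1)\ge\Phi_1(a+\ell)\ge\Delta-\frac{\varepsilon\ell}2=\frac\Delta2,\qquad R(K)\le\frac\Delta2.$$
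Since $R$ is continuous, $R(\kappa)=\Delta/2$ for some $\kappa\in[1,K]$. By (ii), choose $J$ within $\delta$ of $\kappa\Psi$.

The value of $\varphi(x)+J(W-x)$ at $x=a$ exceeds its value at every $x\ge q$ by at least $\Delta/2-2\delta>0$. This is (A).

For (B), choose $t\in[0,W-q]$ with $\Phi_\kappa(q+t)=\Delta/2$. For $b\in[W-q,W]$, concavity gives
$$\Psi(b)-\Psi(b-t)\le\Psi(W-q)-\Psi(W-q-t).$$
Therefore $\Gamma(q,b)\ge\Phi_\kappa(q+t)-2\delta>0$. ∎

**Remark 1.** Concavity of $\varphi$ can be destroyed by an arbitrarily small uniform change of $w$ on an arbitrarily short interval. Every Prelec function is therefore a uniform limit of weighting functions for which the existence guarantee fails.

### 5.2 Measuring the Distance from Equilibrium

Proposition 3 leaves open the possibility that some profile is always close to an equilibrium. We now rule this out when one defender is unbiased, even if the two defenders have the same true cost.

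**Proposition 4.** *Suppose that $w$ is not subproportional. There is $c_w>0$ such that, for all sufficiently large $B$, some acyclic exponential game with total budget $B$ has the following properties. It has two defenders with the same single asset, $D_1$ uses $w$, and $D_2$ is unbiased. At every profile, one of them can lower her perceived cost by a factor of at least $e^{c_wB}$.*

*Proof.* **Separate caps.** The pairs $(\varphi(y),y)$, $y\ge0$, generate $\mathbb R^2$ as an additive group. Indeed, $\varphi$ is continuous and not linear, so $\varphi(u)+\varphi(v)\ne\varphi(u+v)$ for some $u,v$. As $t$ ranges over $[0,1]$, the group elements
$$\big(\varphi(tu)+\varphi(tv)-\varphi(tu+tv),\,0\big)$$
fill a segment of positive length, and so generate $\mathbb R\times\{0\}$. Adding the pairs $\pm(\varphi(y),y)$ gives all of $\mathbb R^2$.

Take $a,\ell,\sigma,F$ from Lemma 2. For any $c_1,c_2\ge0$, there are thus rigid paths $P$ and $Q$ such that $Q$ is longer than $P$ by $\varphi(a+c_1)$ for $D_1$ and by $a+c_2$ for $D_2$. Follow a bundle of baseline $a$ by $P$, and place $Q$ in parallel with the result. If $x$ is the smallest investment on an edge of the bundle, the gains of this component for $D_1$ and $D_2$ are
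$$\varphi(a+\min\{x,c_1\})-\varphi(a)\qquad\text{and}\qquad\min\{x,c_2\}.$$
We call $(c_1,c_2)$ its *caps*.

**Construction.** Let $q$ minimize $F$ on $[0,\ell]$, and choose $c\in(q,\ell)$ with $F(c)>F(q)$. Let $B_1=B_2=B/2$ and $n=\lfloor B/(2\ell)\rfloor$. Between the source and the asset, place in series:

- $n$ *shared* components, each with one ordinary edge and caps $(c,q)$;
- $n+1$ components, each with one ordinary edge and caps $(\ell,0)$;
- one component with two ordinary edges and caps $(0,B)$.

Let $G_1$ be the total gain of $D_1$ divided by $\sigma$, and let $G_2$ be twice the total gain of $D_2$. An amount $b$ invested in components of the second kind adds at most $b$ to $G_1$ and nothing to $G_2$. If $b\le B/2$, filling them one at a time adds at least $b-\ell$. An amount $b$ invested in the last component adds nothing to $G_1$ and at most $b$ to $G_2$, with equality for an even split.

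Define
$$F_1(x)=\frac{\varphi(a+\min\{x,c\})-\varphi(a)}\sigma-x,\qquad F_2(x)=2\min\{x,q\}-x=q-|x-q|,$$
and let $F_k^*(u)=\max_{x\ge u}F_k(x)$.

**Regret.** Suppose that $D_1$ and $D_2$ invest $y_i$ and $z_i$ in shared component $i$, and put $x_i=y_i+z_i$. At most $B-\sum_ix_i$ is invested elsewhere, so
$$G_1+G_2\le B+\sum_i[F_1(x_i)+F_2(x_i)+x_i].$$
Defender $D_1$ could instead raise each shared component from $z_i$ to a point attaining $F_1^*(z_i)$, at a cost below $\ell$ each. She could spend the remainder on components of the second kind. Defender $D_2$ has the analogous deviation, using the last component. These deviations achieve, respectively,
$$G_1'\ge\frac B2-\ell+\sum_i[F_1^*(z_i)+z_i],\qquad G_2'\ge\frac B2+\sum_i[F_2^*(y_i)+y_i].$$
Consequently,
$$\frac{r_1}\sigma+2r_2\ge\sum_{i=1}^n\Big([F_1^*(z_i)-F_1(x_i)]+[F_2^*(y_i)-F_2(x_i)]\Big)-\ell.\tag{5}$$

Both brackets are nonnegative. Moreover, $F_1(0)=0$, and the constants
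$$d_1=F_1(c)-F_1(q),\qquad d_2=-F_1^*(q)$$
are positive. Fix a sufficiently small $\delta\in(0,\min\{q,c-q\})$. Each summand falls into one of four cases.

- If $x_i<q-\delta$, the second bracket is at least $\delta$.
- If $|x_i-q|\le\delta$, the first is at least $F_1(c)-F_1(x_i)\ge d_1/2$.
- If $x_i>q+\delta$ and $z_i\ge\delta$, the second is at least $F_2(x_i-\delta)-F_2(x_i)=\delta$.
- If $x_i>q+\delta$ and $z_i<\delta$, the first is at least $F_1(z_i)+d_2\ge d_2/2$.

Thus (5) gives $\max\{r_1,r_2\}=\Omega(B)$ at every profile, with a constant that depends only on $w$. By Lemma 1, a realization with large $M$ lowers this bound by at most $1$. ∎

**Remark 2.** The order of the exponent is optimal. In an exponential game, an unbiased defender can change her cost by a factor of at most $e^{B_2}$. So whenever $D_1$ plays a best response, neither defender can improve by a factor greater than $e^B$.

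## 6 Case Study

We apply the results to the functions of Tversky and Kahneman [6] and of Goldstein and Einhorn [7],
$$w_{\rm TK}(p)=\frac{p^\gamma}{(p^\gamma+(1-p)^\gamma)^{1/\gamma}},\qquad w_{\rm GE}(p)=\frac{\delta p^\gamma}{\delta p^\gamma+(1-p)^\gamma}.$$
Here $0<\gamma<1$ and $\delta>0$, and for $w_{\rm TK}$ we consider only the values of $\gamma$ for which it is strictly increasing. Their failure of subproportionality is known in decision theory (see [4, 14]). We compute where it occurs.

Write $p=e^{-y}$ and $o=p/(1-p)$. Differentiation gives
$$\varphi_{\rm TK}'(y)=\gamma-1+\frac{1+o}{1+o^\gamma},\qquad\varphi_{\rm GE}'(y)=\gamma\,\frac{1+o}{1+\delta o^\gamma}.$$
The derivative of $(1+o)/(1+\delta o^\gamma)$ with respect to $o$ has the sign of
$$1+\delta(1-\gamma)o^\gamma-\delta\gamma o^{\gamma-1}.\tag{6}$$
This expression increases with $o$ and tends to $-\infty$ as $o\downarrow0$. Since $o$ decreases with $y$, both functions $\varphi$ are strictly convex for large $y$. The negative conclusions of Propositions 2–4 therefore hold for both families. They also hold for Prelec weighting with $\alpha>1$.

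Tversky and Kahneman estimated $\gamma=0.69$ for losses. With $\delta=1$ and $o=1/5$, expression (6) is then less than $-0.03$. So $\varphi_{\rm TK}$ is strictly convex wherever $p\le1/6$, which permits a small explicit counterexample.

**Example 1.** Two defenders use $w_{\rm TK}$ with $\gamma=0.69$. Each has budget $2$, and $D_k$ protects $t_k$. The game is exponential, with the following edges.

| Edge | $(s,u)$ | $(u,t_1)$ | $(u,t_2)$ | $(s,v)$ | $(v,t_2)$ |
|---|---|---|---|---|---|
| $p_e(0)$ | 0.10 | 0.05 | 0.15 | 0.10 | 0.15 |

By strict convexity, an amount spent on a path is best placed entirely on one edge, namely one whose attack probability is already smallest. Let $y$ and $z$ be the investments of $D_1$ and $D_2$ on $(s,u)$.

A best response of $D_1$ puts her whole budget on $(s,u)$ or on $(u,t_1)$, so $y\in\{0,2\}$. Defender $D_2$ responds by using only the first edges of her two paths and equalizing them. This gives $z=1-y/2$. In turn, $D_1$ chooses $y=2$ if $z>\log2$, and $y=0$ if $z<\log2$.

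Hence there is no PNE. Best-response dynamics, the method used in [3] to find equilibria, moves $(y,z)$ around the cycle
$$(0,1)\to(2,1)\to(2,0)\to(0,0)\to(0,1).$$
The same instance has a PNE under Prelec weighting with any $\alpha\in(0,1]$.

## 7 Summary of Findings

Among continuous, strictly increasing weighting functions, the equilibrium existence theorem of [3] extends to the subproportional ones and to no others. Two single-asset defenders and identical edges suffice for a counterexample. The uniqueness theorem extends exactly to the strictly subproportional functions. With unequal baselines, every failure of subproportionality also makes a single defender's problem hard to approximate, and can keep a biased and an unbiased defender exponentially far from equilibrium.

The size of our general counterexample depends on $w$, and we have not tried to minimize it. Proposition 4 relies on the two defenders perceiving probabilities differently. We leave open whether defenders who all use the same Tversky–Kahneman function always have an approximate equilibrium whose factor is independent of the graph and the budgets.
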